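# A short proof of asymptotic normality for renewable expectile regression with streaming data sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renewable expectile regression processes a data stream while storing only one matrix and one vector. Cao, Wang and Hu (2026) state that this estimator is consistent and has the limiting normal law of the full-data estimator whenever the first batch size diverges. We give a short proof under their conditions: i.i.d. data, bounded covariates with a nonsingular second moment, and errors with finite variance and bounded conditional density. The minimizer of the renewable loss is exactly a weighted least squares estimator, and one induction yields both conclusions, whatever the number and sizes of the later batches. We also bound the distance to the full-data estimator by $O_p(\Lambda_b/N_b)$, where $\Lambda_b=\sum_{t\le b}n_t/N_t$ and $n_t$, $N_t$ are the batch and cumulative sample sizes. This is the rate $O_p(1/N_b)$ stated in that paper when $\Lambda_b$ is bounded. The factor $\Lambda_b$ cannot be removed if the expectile level is not $1/2$, the model has an intercept, and the error density is bounded below near zero.

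*Keywords:* Streaming data; Expectile regression; Renewable estimation; Convexity

## 1. Introduction

Many data sets are now collected as streams, in which each batch is processed once and then discarded. Estimation must then rest on a small summary of the past, and the basic theoretical question is whether this summary costs any efficiency. Methods for this setting include aggregated estimating equations (Lin and Xi, 2011), their cumulatively updated version (Schifano et al., 2016), and renewable estimation (Luo and Song, 2020).

Expectile regression (ER), due to Newey and Powell (1987), describes a conditional distribution through an asymmetric squared loss. For large data sets, Song et al. (2021) and Pan et al. (2024) combine ER estimates computed on separate batches. Cao et al. (2026) instead adapt the construction of Luo and Song, obtaining the estimator called **ReER**. It has since been extended to abnormal batches and to high dimensions (Cao and Wang, 2026a,b).

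The main result of Cao et al. (2026) is that ReER has the limiting distribution of the oracle estimator, which uses all the data, although only the first batch is required to be large. Their proof is the only one we know for this statement. It starts from a Lipschitz lemma for the sample Hessian, obtains consistency by Taylor expansion and induction, and obtains normality by a second induction that accumulates stochastic remainders.

In this article we give a shorter route. First, we prove consistency and normality together, from an exact formula for the gradient and one deterministic induction. No Taylor expansion, Hessian continuity lemma or prior theory of the offline estimator is used. Second, the same algebra gives an exact expression for the difference between ReER and the oracle. It yields the rate $1/N_b$ of their Theorem 3 when $\sum_t n_t/N_t$ is bounded, and shows that this rate is false without a restriction on the batches. Finally, we treat the closed-form approximation that they use for computation. Its normality does need a growth restriction on the batches, and we prove it under a mild one.

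Section 2 defines the estimator and derives the gradient formula. Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix. The entire proof of the main result consists of Section 2.2 and Appendices A.1 and A.2.

## 2. Methodology

Section 2.1 fixes notation, Section 2.2 rewrites the estimator, and Section 2.3 relates the argument to earlier work.

### 2.1. Model and Notations

Fix $\tau\in(0,1)$ and put
$$w(u)=|\tau-\mathbf 1(u<0)|,\qquad \rho_\tau(u)=\tfrac12w(u)u^2,\qquad a=\min(\tau,1-\tau).$$
Then $a\le w\le1$, and $\rho_\tau$ is convex with continuous derivative $w(u)u$.

The observations $(x_j,y_j)\in\mathbb R^p\times\mathbb R$, $j\ge1$, are i.i.d. and numbered in order of arrival. They satisfy $y_j=x_j^\top\beta_0+\epsilon_j$, where $\epsilon_j$ has conditional $\tau$th expectile zero. The batch sizes $n_1,\dots,n_b$ are nonrandom. We write $N_t=n_1+\dots+n_t$, $N_0=0$ and $B_t=\{N_{t-1}+1,\dots,N_t\}$. The oracle estimator $\hat\beta_b^\star$ minimizes $\sum_{j\le N_b}\rho_\tau(y_j-x_j^\top\beta)$. Norms are Euclidean for vectors and spectral for matrices.

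### 2.2. ReER as weighted least squares

Define the batch statistics
$$W_t(\beta)=\sum_{j\in B_t}w(y_j-x_j^\top\beta)x_jx_j^\top,\qquad U_t(\beta)=\sum_{j\in B_t}w(y_j-x_j^\top\beta)x_jy_j .$$
Starting from $H_0=0$, the ReER estimator $\tilde\beta_t$ minimizes
$$F_t(\beta)=\tfrac12(\beta-\tilde\beta_{t-1})^\top H_{t-1}(\beta-\tilde\beta_{t-1})+\sum_{j\in B_t}\rho_\tau(y_j-x_j^\top\beta),\tag{1}$$
and then $H_t=H_{t-1}+W_t(\tilde\beta_t)$. Up to scaling, (1) is Eq. (11) of Cao et al. (2026), whose minimizer is the subject of their Section 3. If the covariates of the first batch span $\mathbb R^p$, every $F_t$ is strongly convex and has a unique minimizer. Otherwise the estimators may be defined arbitrarily.

For $j\in B_t$, let $\tilde w_j=w(y_j-x_j^\top\tilde\beta_t)$ be the weight that observation $j$ receives on arrival. The equation $\nabla F_t(\tilde\beta_t)=0$ reads $H_t\tilde\beta_t=H_{t-1}\tilde\beta_{t-1}+U_t(\tilde\beta_t)$. Summing over batches gives
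$$H_t=\sum_{j\le N_t}\tilde w_jx_jx_j^\top,\qquad H_t\tilde\beta_t=\sum_{j\le N_t}\tilde w_jx_jy_j .\tag{2}$$
Thus ReER is weighted least squares on the full sample, with each weight frozen on arrival. Using (2) at time $t-1$ in the gradient of (1), we obtain
$$\nabla F_t(\beta)=\sum_{j\le N_{t-1}}\tilde w_j\,x_j(x_j^\top\beta-y_j)+\sum_{j\in B_t}w(y_j-x_j^\top\beta)\,x_j(x_j^\top\beta-y_j).\tag{3}$$

### 2.3. Some remarks

In (3), the earlier estimates enter only through the weights. A weight can differ from $w(\epsilon_j)$ only if the residual and the error lie on different sides of zero, which forces $\epsilon_j$ to be small. We bound the effect of all such observations by one sum of independent variables. That sum involves neither the estimates nor the division into batches, so the number of batches plays no role.

The ingredients have precedents. The telescoping in (2) is that of recursive least squares, and Zhang and Yang (2021) build an online method for generalized linear models on accumulated working statistics of reweighted least squares. Counting sign changes is familiar from the offline theory of quantile and expectile regression. Trapping the minimizer of a convex function by inspecting a sphere is also classical; see Hjort and Pollard (1993).

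Among recent analyses, Ham et al. (2026) give error bounds that hold simultaneously over batches for penalized renewable M-estimation. They assume a twice continuously differentiable loss and sub-Gaussian scores, and they work on events giving curvature and a Lipschitz Hessian in each batch. These requirements exclude the present setting. Logarithmic accumulation factors like the one in Theorem 3(a) below occur in their upper bounds and in the analysis of Luo et al. (2023).

## 3. Large Sample Properties

We use the conditions of Cao et al. (2026), except that the error density need not be positive.

- **(C1)** $\beta_0$ is an interior point of a compact convex parameter set.
- **(C2)** $\mathbb E[w(\epsilon_j)\epsilon_j\mid x_j]=0$, and $\mathbb E[\epsilon_j^2\mid x_j]$ is bounded.
- **(C3)** $\Sigma=\mathbb E[x_jx_j^\top]$ is finite and positive definite.
- **(C4)** Given $x_j$, the error $\epsilon_j$ has a density bounded by a constant $\bar f$.
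- **(C5)** $\|x_j\|\le K$ for a constant $K$, and $n_1\to\infty$.

The values $b,n_2,\dots,n_b$ may depend on $n_1$ in any way. We minimize over $\mathbb R^p$ and do not use (C1). By Lemma 1 in the Appendix, minimizing over the set in (C1) gives the same estimators with probability tending to one. Put
$$\Sigma_w=\mathbb E[w(\epsilon_j)x_jx_j^\top],\qquad \Omega=\mathbb E[w(\epsilon_j)^2\epsilon_j^2x_jx_j^\top].$$
Both are positive definite, by (C3) and because $w\ge a$ and $\epsilon_j\ne0$ almost surely.

**Theorem 1 (Consistency).** *Under (C1)–(C5), with probability tending to one, $\|\tilde\beta_t-\beta_0\|\le N_t^{-1/3}$ for all $t\le b$. In particular, $\tilde\beta_b\xrightarrow{p}\beta_0$.*

**Theorem 2 (Asymptotic normality).** *Under (C1)–(C5),*
$$\sqrt{N_b}\,(\tilde\beta_b-\beta_0)\xrightarrow{d}N\big(0,\Sigma_w^{-1}\Omega\Sigma_w^{-1}\big)\qquad\text{and}\qquad\sqrt{N_b}\,(\tilde\beta_b-\hat\beta_b^\star)\xrightarrow{p}0 .$$

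To describe the distance to the oracle more precisely, let
$$\Lambda_b=\sum_{t=1}^b\frac{n_t}{N_t}\le\min\Big\{b,\;1+\log\frac{N_b}{n_1}\Big\}.$$
The logarithmic bound follows from $n_t/N_t\le\log(N_t/N_{t-1})$ for $t\ge2$. The next condition is used only for lower bounds.

- **(C6)** $\tau\ne1/2$, the first coordinate of $x_j$ equals $1$, and the marginal density of $\epsilon_j$ is bounded away from zero on a neighbourhood of $0$.

**Theorem 3 (Distance to the oracle).** *Assume (C1)–(C5).*

*(a) $\|\tilde\beta_b-\hat\beta_b^\star\|=O_p(\Lambda_b/N_b)$.*

*(b) If (C6) holds and $\Lambda_b\to\infty$, there is $c>0$ such that*
$$\liminf\,\mathbb P\big(\|\tilde\beta_b-\hat\beta_b^\star\|\ge c\Lambda_b/N_b\big)>0 .$$

**Remark 1.** Theorems 1 and 2 contain Theorems 1 and 2 of Cao et al. (2026) in full. Their Theorem 3 asserts the rate $O_p(1/N_b)$. Part (a) proves this whenever $\Lambda_b$ is bounded, for example when $b$ or $N_b/n_1$ is bounded. By part (b), applied along a subsequence, the assertion is false under (C6) in every other case. A counterexample is the Gaussian model of their simulations with $\tau=0.25$, equal batch sizes and $b\to\infty$, where $\Lambda_b\sim\log b$. The factor is lost in the last step of their proof, which treats $\sum_t(n_t/N_b)\|\tilde\beta_t-\beta_0\|^2$ as $O_p(1/N_b)$.

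For computation, Cao et al. (2026, Eq. (13)) approximate the minimizer of (1) by one reweighting step. With $\check\beta_1=\tilde\beta_1$ and $\check H_t=\sum_{s\le t}W_s(\check\beta_s)$, this is
$$\check\beta_t=\big[\check H_{t-1}+W_t(\check\beta_{t-1})\big]^{-1}\big[\check H_{t-1}\check\beta_{t-1}+U_t(\check\beta_{t-1})\big].\tag{4}$$

**Proposition 1 (The one-step approximation).** *Assume (C1)–(C5).*

*(a) $\check\beta_b$ is consistent. If $N_t\le N_{t-1}^\gamma$ for $2\le t\le b$ and a fixed $\gamma\in(1,2)$, then $\sqrt{N_b}(\check\beta_b-\beta_0)$ has the normal limit of Theorem 2.*

*(b) If (C6) holds, $b=2$ and $n_2=n_1^3$, then $\sqrt{N_b}(\check\beta_b-\beta_0)$ is not bounded in probability.*

## 4. Conclusion and Discussion

ReER is a weighted least squares estimator whose weights are wrong only at observations with small errors. Under (C1)–(C5), this fact and convexity are enough to prove its consistency and oracle efficiency, even when all later batches consist of a single observation. Freezing the weights has a second-order cost, of size $\Lambda_b/N_b$ under (C6).

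Two limitations remain. The argument concerns a fixed dimension and a homogeneous stream, and it uses the piecewise quadratic form of the loss. For the approximation (4), we have established only first-order results.

## Appendix A. Technical Proofs

### A.1. Lemma 1 and its proof

Write $\delta_t=\tilde\beta_t-\beta_0$, $\xi_j=w(\epsilon_j)\epsilon_jx_j$ and $z_j=2K^2j^{-1/3}\,\mathbf 1(|\epsilon_j|\le Kj^{-1/3})$, and set
$$A_n=\sum_{j\le n}w(\epsilon_j)x_jx_j^\top,\qquad M_n=\sum_{j\le n}\xi_j,\qquad Z_n=\sum_{j\le n}z_j .$$
Almost surely,
$$A_n/n\to\Sigma_w,\qquad M_n=o(n^{2/3}),\qquad Z_n=o(n^{1/2}).\tag{A.1}$$
The first limit is the strong law of large numbers. The other two follow from Kronecker's lemma, because $\sum_jj^{-2/3}\xi_j$ and $\sum_jj^{-1/2}z_j$ converge almost surely. Indeed, the former has independent centered terms with summable variances. The latter has nonnegative terms and finite mean, since $\mathbb Ez_j\le4K^3\bar fj^{-2/3}$.

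Let $\lambda=\lambda_{\min}(\Sigma_w)/2$, and let $G$ be the event that, for all $n\ge n_1$,
$$\lambda_{\min}(A_n)\ge\lambda n,\qquad Z_n\le\sqrt n,\qquad\|M_n\|+Z_n<\lambda n^{2/3}.$$
By (A.1), $\mathbb P(G)\to1$ as $n_1\to\infty$. On $G$ the covariates of the first batch span $\mathbb R^p$.

**Lemma 1.** *On $G$, for every $t\le b$,*
$$\|\delta_t\|\le N_t^{-1/3}\qquad\text{and}\qquad\|A_{N_t}\delta_t-M_{N_t}\|\le Z_{N_t}.$$

*Proof.* Suppose the claim holds for all batches before $t$, which is vacuous for $t=1$. Put $n=N_t$ and let $\|u\|\le n^{-1/3}$. By (3),
$$\nabla F_t(\beta_0+u)=\sum_{j\le n}w(\epsilon_j-x_j^\top u_j)\,x_j(x_j^\top u-\epsilon_j),$$
where $u_j=\delta_s$ for $j\in B_s$ with $s<t$, and $u_j=u$ for $j\in B_t$. In both cases $\|u_j\|\le j^{-1/3}$. So the $j$th weight equals $w(\epsilon_j)$ unless $|\epsilon_j|\le Kj^{-1/3}$, and in that case $\|x_j(x_j^\top u-\epsilon_j)\|\le2K^2j^{-1/3}$. Since two weights differ by at most one,
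$$\|\nabla F_t(\beta_0+u)-(A_nu-M_n)\|\le Z_n.\tag{A.2}$$
On the sphere $\|u\|=n^{-1/3}$, this gives
$$u^\top\nabla F_t(\beta_0+u)\ge n^{-1/3}\big(\lambda n^{2/3}-\|M_n\|-Z_n\big)>0 .$$
By convexity, $F_t$ keeps increasing along each ray from $\beta_0$ beyond this sphere. Hence $\|\delta_t\|\le n^{-1/3}$. Taking $u=\delta_t$ in (A.2), where the gradient vanishes, gives the second inequality. ∎

The oracle is ReER with a single batch of size $N_b\ge n_1$. Therefore, on $G$, the vector $\hat\delta=\hat\beta_b^\star-\beta_0$ satisfies the same two inequalities as $\delta_b$.

### A.2. Technical proofs of Theorems 1 and 2 (Consistency and asymptotic normality)

Theorem 1 is the first inequality of Lemma 1. The second inequality and (A.1) give
$$\sqrt{N_b}\,\delta_b=\Big(\frac{A_{N_b}}{N_b}\Big)^{-1}\frac{M_{N_b}}{\sqrt{N_b}}+o_p(1),$$
and the same expansion holds for $\sqrt{N_b}\,\hat\delta$. The $\xi_j$ are i.i.d. with mean zero and covariance $\Omega$. Theorem 2 follows from the central limit theorem and Slutsky's lemma. ∎

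### A.3. Technical proof of Theorem 3 (Distance to the oracle)

From here on, $c$ and $C$ denote positive constants that do not depend on the batch sizes.

Let $\hat e_j=y_j-x_j^\top\hat\beta_b^\star$. Let $J$ consist of those $j\in B_t$, $t\le b$, for which exactly one of $\hat e_j$ and $y_j-x_j^\top\tilde\beta_t$ is negative, and put $T=\sum_{j\in J}|\hat e_j|$. From (2) and the oracle equation $\sum_{j\le N_b}w(\hat e_j)\hat e_jx_j=0$,
$$H_b(\tilde\beta_b-\hat\beta_b^\star)=\sum_{j\le N_b}\{\tilde w_j-w(\hat e_j)\}\hat e_jx_j=(1-2\tau)\sum_{j\in J}|\hat e_j|\,x_j.\tag{A.3}$$

**Part (a).** On $G$ we have $\lambda_{\min}(H_b)\ge a\lambda_{\min}(A_{N_b})\ge a\lambda N_b$. By (A.3) and Markov's inequality, it suffices to prove $\mathbb E[T\mathbf 1_G]\le C\Lambda_b$. We use the standard leave-one-out device.

Work on $G$ and take $j\in J\cap B_t$. Then $\epsilon_j$ lies between $x_j^\top\delta_t$ and $x_j^\top\hat\delta$, so
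$$\max(|\epsilon_j|,|\hat e_j|)\le K(\|\delta_t\|+\|\hat\delta\|)\le2K .$$
In particular $\|\xi_j\|\le2K^2$. The second inequality of Lemma 1 now gives $\|\delta_t\|\le R_j(N_t)$ and $\|\hat\delta\|\le R_j(N_b)$, where
$$R_j(n)=\frac{\|M_n-\xi_j\|+2K^2+\sqrt n}{\lambda n}.$$

For every $j\in B_t$, the variable $r_j=K\{R_j(N_t)+R_j(N_b)\}$ is independent of $\epsilon_j$. Also $\mathbb Er_j^2\le C/N_t$, because $\mathbb E\|M_n-\xi_j\|^2\le n\operatorname{tr}\Omega$ for $j\le n$. Hence
$$\mathbb E[T\mathbf 1_G]\le\sum_{j\le N_b}\mathbb E\big[r_j\mathbf 1(|\epsilon_j|\le r_j)\big]\le2\bar f\sum_{j\le N_b}\mathbb Er_j^2\le C\Lambda_b .$$

**Part (b).** The first coordinate of (A.3) and the bound $\|H_b\|\le K^2N_b$ give
$$\|\tilde\beta_b-\hat\beta_b^\star\|\ge\frac{|1-2\tau|\,T}{K^2N_b}.$$
It suffices to show that $T\ge c\Lambda_b$ with probability bounded away from zero.

Put $h_j=N_t^{-1/2}$ for $j\in B_t$, and let $\mathcal I$ be the union of the batches with $N_t\le N_b/\Lambda_b$. The remaining batches contribute at most $1+\log\Lambda_b$ to $\Lambda_b$. Thus $\sum_{j\in\mathcal I}h_j^2\ge\Lambda_b/2$ eventually. With $v=(1,0,\dots,0)^\top$, define for $j\in B_t$
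$$Y_j=h_j\mathbf 1(2h_j\le\epsilon_j\le3h_j),\qquad E_j=\Big\{\big\|h_j\Sigma_w^{-1}(M_{N_t}-\xi_j)-4v\big\|<\frac1{2K}\Big\},$$
and let $V=\sum_{j\in\mathcal I}Y_j\mathbf 1_{E_j}$.

We first bound $V$ from below for large $n_1$. By (C6), $\mu=\sum_{j\in\mathcal I}\mathbb EY_j\ge c\Lambda_b\ge1$. By the central limit theorem, whose limit here is nondegenerate, there is $q>0$ with $\mathbb P(E_j)\ge q$ for all $j$. Since $E_j$ is independent of $Y_j$, we have $\mathbb EV\ge q\mu$. The $Y_j$ are independent and lie in $[0,1]$, so
$$\mathbb EV^2\le\mathbb E\Big(\sum_{j\in\mathcal I}Y_j\Big)^2\le\mu^2+\mu\le2\mu^2 .$$
The Paley–Zygmund inequality, $\mathbb P(V\ge\mathbb EV/2)\ge(\mathbb EV)^2/(4\mathbb EV^2)$, yields $\mathbb P(V\ge q\mu/2)\ge q^2/8$.

It remains to show that $T\ge V$ with probability tending to one. Consider any $j\in\mathcal I\cap B_t$ with $Y_j\mathbf 1_{E_j}>0$. Then $\|\xi_j\|\le3Kh_j$, and $h_j(M_{N_t}-\xi_j)$ lies in a fixed bounded set. On $G$, Lemma 1 gives
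$$\big\|\delta_t/h_j-h_j\Sigma_w^{-1}(M_{N_t}-\xi_j)\big\|\le C\sup_{n\ge n_1}\Big\{\big\|(A_n/n)^{-1}-\Sigma_w^{-1}\big\|+\frac{Z_n}{\sqrt n}+\frac1n\Big\}.$$
The right side does not depend on $j$. By (A.1), it is below $1/(2K)$ with probability tending to one. By Theorem 2, also $K\|\hat\delta\|\le(\Lambda_b/N_b)^{1/2}$ with probability tending to one.

On these events, every such $j$ satisfies $\|\delta_t/h_j-4v\|<1/K$ and $K\|\hat\delta\|\le h_j$. Consequently
$$x_j^\top\delta_t>3h_j\ge\epsilon_j,\qquad\hat e_j\ge2h_j-h_j=Y_j .$$
So $j\in J$, and it contributes at least $Y_j$ to $T$. This proves $T\ge V$. ∎

### A.4. Technical proof of Proposition 1 (The one-step approximation)

Set $\check\beta_0=\check\beta_1$, so that (4) also holds for $t=1$. Write $d_t=\check\beta_t-\beta_0$ and $Q_t=\check H_{t-1}+W_t(\check\beta_{t-1})$. For $j\in B_t$, put $w_j^-=w(\epsilon_j-x_j^\top d_{t-1})$ and $w_j^+=w(\epsilon_j-x_j^\top d_t)$. Then
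$$Q_td_t=\check H_{t-1}d_{t-1}+\sum_{j\in B_t}w_j^-\epsilon_jx_j,\qquad\check H_t-Q_t=\sum_{j\in B_t}(w_j^+-w_j^-)x_jx_j^\top .$$
Telescoping gives
$$Q_td_t-M_{N_t}=\sum_{j\le N_t}\{w_j^--w(\epsilon_j)\}\epsilon_jx_j+\sum_{s<t}\sum_{j\in B_s}(w_j^+-w_j^-)x_jx_j^\top d_s.\tag{A.4}$$
For $t\ge2$, the right side involves only $d_1,\dots,d_{t-1}$. On $G$ we have $\lambda_{\min}(Q_t)\ge a\lambda N_t$.

**Part (a).** Fix $r>0$ with $4K^3\bar fr<a\lambda$. By Theorem 1 and the strong law, with probability tending to one we have $\|d_1\|\le r$ and
$$\|M_n\|+2K^2r\sum_{j\le n}\mathbf 1(|\epsilon_j|\le Kr)\le a\lambda nr\qquad\text{for all }n\ge n_1 .$$
If $\|d_s\|\le r$ for $s<t$, then (A.4) bounds $\|Q_td_t\|$ by the left side at $n=N_t$, so $\|d_t\|\le r$ on $G$. Since $r$ can be arbitrarily small, induction proves consistency.

For normality, choose $\alpha\in(\gamma/4,1/2)$ and put $\theta=\alpha/\gamma>1/4$. Define $Z_n'$ as $Z_n$ with $j^{-\theta}$ in place of $j^{-1/3}$. The proof of (A.1) gives $M_n=o(n^{1-\alpha})$ and $Z_n'=o(n^{1/2})$ almost surely. Together with Theorem 2 for the first batch, this shows that, with probability tending to one, $G$ holds,
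$$\|d_1\|\le n_1^{-\alpha},\qquad\text{and}\qquad\|M_n\|+Z_n'\le a\lambda n^{1-\alpha}\quad\text{for all }n\ge n_1 .$$
On this event, let $t\ge2$ and suppose $\|d_s\|\le N_s^{-\alpha}$ for $1\le s<t$. The growth condition gives $N_{s-1}^{-\alpha}\le N_s^{-\theta}$ for $s\ge2$. Hence every estimation error appearing in a term of index $j$ on the right of (A.4) has norm at most $j^{-\theta}$. It follows that $\|Q_td_t-M_{N_t}\|\le Z'_{N_t}$, and so $\|d_t\|\le N_t^{-\alpha}$. This closes the induction.

We conclude that $Q_bd_b=M_{N_b}+o_p(N_b^{1/2})$. On the same event,
$$\|Q_b-A_{N_b}\|\le K^2\sum_{j\le N_b}\mathbf 1(|\epsilon_j|\le Kj^{-\theta}),$$
and the right side has mean $o(N_b)$. The central limit theorem and Slutsky's lemma finish the proof.

**Part (b).** For $t=2$, the last sum in (A.4) vanishes because $d_0=d_1$. Each nonzero term of the other sum has first coordinate $(1-2\tau)|\epsilon_j|$.

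Put $h=n_1^{-1/2}$. By Theorem 2, the event $\|d_1/h-4v\|<1/K$ has probability bounded away from zero. On it, $x_j^\top d_1>3h$ for all $j$, so each $j\in B_2$ with $2h\le\epsilon_j\le3h$ gives a nonzero term. The number of these $j$ is binomial with mean at least $cn_2h\to\infty$, and it exceeds half its mean with probability tending to one.

Thus the right side of (A.4) has norm at least $cn_2h^2=cn_1^2$ with probability bounded away from zero. Since $\|M_{N_2}\|=O_p(n_1^{3/2})$ and $\|Q_2\|\le K^2N_2$, we obtain $\sqrt{N_2}\,\|d_2\|\ge c\sqrt{n_1}$ with probability bounded away from zero. ∎
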